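# Distributed Selfish Load Balancing on the Hypercube Can Take Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Subject:** Distributed Algorithms

**Abstract.** We study the concurrent selfish load balancing protocol analyzed by Adolphs and Berenbrink. On a hypercube with $n$ identical machines and polynomially many unit tasks, they bound the expected time to reach a Nash equilibrium by $O(n\ln^2 n)$, whereas diffusion needs only polylogarithmic time.

We show that their bound is tight up to a factor $n^{o(1)}$. For every fixed damping factor $\alpha\ge4$ there are initial states, with $\Theta(n^3)$ tasks and load differences $O(\ln\ln n)$, from which the protocol needs $n^{1-o(1)}$ rounds. The delay is caused by simultaneous migrations. With $\alpha=4\log_2 n$, the expected time for $m$ unit tasks on identical machines drops to $O(\ln^2 n\ln m+\ln^5 n)$ from every state. This remedy fails for machines with speeds. For each fixed integer $s\ge2$, a hypercube with speeds $1$ and $s$ can require $n^{1-64/(3s+4)^2-o(1)}$ rounds for every $\alpha\ge 4s$.

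## 1 Introduction

In a large network, load has to be balanced with local information. In the selfish version of this problem, every task inspects a random neighboring processor and may migrate if it would be better off there. Since all tasks act at the same time, too many of them may follow the same incentive. Protocols therefore scale down the migration probabilities by a damping factor.

Berenbrink, Hoefer and Sauerwald [2] introduced such a protocol for general networks, and Adolphs and Berenbrink [1] sharpened its analysis. The first phase of that analysis removes large imbalances at the speed of diffusion. The second phase, which ends in an exact Nash equilibrium, costs an additional factor of at least $n$. Among the networks tabulated in [1], the contrast is greatest for the hypercube, where the two bounds are exponentially far apart.

In this paper we show that this gap is real, although the hypercube has logarithmic diameter and no bottleneck. Some equilibria are unstable: a surplus task slides down a load gradient, a second task sometimes leaves together with it, and an avalanche develops. We arrange such gradients along a very long walk through the hypercube. The avalanche follows the walk like a flame along a fuse. We prove that, with high probability, it neither dies out nor takes a shortcut.

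### 1.1 Model and New Results

The network is the hypercube with node set $V=\{0,1\}^d$ and $n=2^d$ processors. Processor $x$ has an integer speed $s_x\ge1$. There are $m$ tasks of unit weight. If $x$ holds $w_x$ tasks, its *load* is $\ell_x=w_x/s_x$. A state is a *Nash equilibrium* if $\ell_u-\ell_v\le1/s_v$ for all neighbors $u,v$.

Let $T$ be the number of rounds until the protocol (Algorithm 1) reaches a Nash equilibrium. Its damping factor is $\alpha$, and [1] uses $\alpha=4s_{\max}$ for integer speeds. Adding the two phases (Theorems 1.1 and 1.2 of [1]) gives, for the hypercube,
$$\mathbf E[T]=O\big(s_{\max}^2\ln n\,\ln m+s_{\max}^4\,n\ln^2n\big).$$

#### 1.1.1 Identical Machines

Here all speeds are $1$. Our main result covers the protocol exactly as it is stated in [1].

**Theorem 1.1.** *Fix $\alpha\ge4$ and $\varepsilon>0$. For all large $d$ and every integer $h\ge n^2$, the hypercube with identical machines has an initial state with all loads in $[h,\,h+O(\ln\ln n)]$ from which $T\ge n^{1-\varepsilon}$ with probability $1-o(1)$.*

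So the factor $n$ in [1] cannot be replaced by $n^{1-\varepsilon}$, even at the price of an arbitrary polynomial in the degree, the inverse spectral gap and $\ln m$. The statement is asymptotic, and our constants require very large $d$.

Making the tasks more hesitant speeds up the process exponentially.

**Theorem 1.2.** *Let $\alpha\ge4d$. On the hypercube with identical machines, every initial state satisfies $\mathbf E[T]=O(\alpha d\ln m+\alpha d^4)$.*

We leave open what happens when $\alpha$ is unbounded but smaller than $4d$.

#### 1.1.2 Machines with Speeds

With two different speeds, no amount of damping gives polylogarithmic time.

**Theorem 1.3.** *Fix an integer $s\ge2$. For all large $d$ there are speeds in $\{1,s\}$ and an initial state with $m=\Theta(n^3)$ such that, for every $\alpha\ge4s$, with probability $1-o(1)$,*
$$T\ge\alpha\cdot n^{1-64/(3s+4)^2-o(1)}.$$

**Table 1.** Worst-case time to a Nash equilibrium on the hypercube, for $m=\Theta(n^3)$.

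| Speeds | Damping | This paper | [1] |
|---|---|---|---|
| identical | fixed $\alpha\ge4$ | at least $n^{1-o(1)}$ | $O(n\ln^2n)$ for $\alpha=4$ |
| identical | $\alpha=4\log_2n$ | $O(\ln^5n)$ | not considered |
| $\{1,s\}$, $s$ fixed | any $\alpha\ge4s$ | at least $n^{1-64/(3s+4)^2-o(1)}$ | $O(n\ln^2n)$ for $\alpha=4s$ |

**Outline.** Section 2 introduces the protocol and a drift bound. Sections 3, 4 and 5 prove the three theorems in order. The lemmas are proved in the appendix.

### 1.2 Related Work

The closest papers are [1] and [2]. For their protocol on the hypercube with polynomially many unit tasks, we know of no better upper bound than that of [1], and of no earlier lower bound that is more than polylogarithmic. Berenbrink et al. [3] give upper and lower bounds for a concurrent protocol on the complete graph, and sequential migration on that graph is analyzed tightly in [5]. Ackermann et al. [4] discuss overshooting and damping in congestion games.

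Feuilloley, Hirvonen and Suomela [6] study the same equilibria for cooperating processors. They show that algorithms which move little load per edge and round are slow on two trees joined by an edge. Theorem 1.3 is a bottleneck argument in this spirit, with the bottleneck created by the speeds. Theorem 1.1 is closer to long-lived activity in sandpile-like systems, such as activated random walk [8]. The abelian property used there is not available for our protocol.

We borrow three further ideas. The walk in Lemma 3.1 is a weak form of a circuit code [9]. Lemma A.1 is an elementary version of the known fact that small subsets of the hypercube have small spectral radius; see [10]. Lemma 4.1 is a squared-norm version of the dimension-by-dimension repair that Jha and Raskhodnikova [7] developed for Lipschitz testing.

## 2 Notation and Preliminaries

Let $\delta_{uv}=\ell_u-\ell_v$. A directed edge $(u,v)$ is *active* if $\delta_{uv}>1/s_v$.

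> **Algorithm 1 (one round; see [1, 2]).** Every task acts independently and in parallel. A task on $u$ picks a uniformly random neighbor $v$. If $(u,v)$ is active, the task moves to $v$ with probability
> $$\frac{\delta_{uv}}{\alpha\,(1/s_u+1/s_v)\,w_u}.$$

The expected flow on an active edge is $f_{uv}=\delta_{uv}/(\alpha d(1/s_u+1/s_v))$. For identical machines, an edge is active if $\delta_{uv}\ge2$, and then $f_{uv}=\delta_{uv}/(2\alpha d)$. Let $\mu_x$ be the total expected flow on the active edges into and out of $x$, and let $\mathcal E=\sum_{(u,v)\text{ active}}\delta_{uv}^2$.

Round $t$ leads from state $w^{t-1}$ to state $w^t$, and $\mathcal F_t$ denotes the history up to time $t$. Distances are Hamming distances, $\|\cdot\|$ is the Euclidean norm, and $y_+=\max\{y,0\}$.

We use the quadratic potential of [1, 2], centered at an arbitrary profile $g\in\mathbb R^V$:
$$\Psi^g(w)=\sum_x\frac{(w_x+\frac12-s_xg_x)^2}{s_x}.$$

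**Lemma 2.1.** *The expected drop of $\Psi^g$ in one round is at least*
$$\sum_{(u,v)\text{ active}}f_{uv}\Big[2\Big(\delta_{uv}-\frac1{s_v}-(g_u-g_v)\Big)-\frac{\delta_{uv}}\alpha\Big].\tag{1}$$

For identical machines, shifting $g$ by $\frac12$ shows that (1) also bounds the drop of $\|w-g\|^2$. If moreover $g$ is constant and $\alpha\ge4$, the bracket is at least $\frac34\delta_{uv}$. In that case
$$\text{the expected drop of }\|w-g\|^2\text{ is at least }\frac{3\mathcal E}{8\alpha d}.\tag{2}$$

## 3 Identical Machines with Constant Damping

Fix $\alpha\ge4$ and $\varepsilon>0$. Let $\eta=1/100$, let $\rho>0$ be small in terms of $\varepsilon$, and put $\beta=\eta^2\rho/(5\alpha)$. Fix an integer $S$ with $(1+\beta/2)(1-e^{-S\beta})\ge1+\beta/3$. Hidden constants may depend on these numbers, and $d$ is always large. Set
$$R=\lfloor\rho d\rfloor,\qquad L=\Big\lceil\frac{13\ln d}{\ln(1+\beta/4)}\Big\rceil,\qquad H=SL+4,\qquad M=d^{5H}.$$
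Let $k$ be the largest multiple of $4L$ with $k\le\eta^2\rho d$. Thus $R,k=\Theta(d)$, $L,H=\Theta(\ln d)$ and $M=e^{O(\ln^2d)}$.

### 3.1 The Initial State

We write nodes as pairs $(p,y)$ with $p\in\{0,1\}^{d-k}$ and $y\in\{0,1\}^k$. The *fiber* $V_p$ consists of the nodes with first component $p$.

**Lemma 3.1.** *For small enough $\rho$, the cube $\{0,1\}^{d-k}$ contains a walk $\Gamma$ made of $N\ge2n^{1-\varepsilon}$ consecutive segments, each with at most $d+1$ points, such that segments $i$ and $j$ have distance more than $5R$ whenever $|i-j|\ge2$.*

The *fuse* is the union of the fibers $V_p$ with $p\in\Gamma$. Let $U$ be the set of nodes within distance $2R$ of the fuse. For $x=(p,y)\in U$, let $\iota(x)$ be the smallest index of a segment within distance $2R$ of $p$. By Lemma 3.1,
$$x,x'\in U,\ \operatorname{dist}(x,x')\le R\quad\Longrightarrow\quad|\iota(x)-\iota(x')|\le1.\tag{3}$$

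**Definition 3.2.** Split the $k$ coordinates of $y$ into $4L$ blocks of equal size. Let $\pi(y)$ be the number of blocks in which $y$ has odd parity, and put
$$b(p,y)=\min\big\{\pi(y),\ (4L+1-\operatorname{dist}(p,\Gamma))_+\big\}.$$
The initial state has $h+b(x)$ tasks on each node $x$, plus three more tasks on each node of the first fiber of the fuse.

Without the additional tasks, this state is a Nash equilibrium. At a node of the fuse, $b$ changes by exactly one along every edge inside the fiber and does not change along any other edge.

We analyze a variant of the protocol in which different edges are independent.

**Definition 3.3.** For each directed edge, each round and each *level* $l=1,2,\dots$, take an independent Poisson variable with mean $1/(2\alpha d)$, called a *counter*. In the *Poisson process*, the number of tasks that cross an active edge $(u,v)$ is the sum of its counters of levels $1,\dots,\delta_{uv}$ for that round. Inactive edges carry nothing, and loads may become negative.

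**Lemma 3.4.** *Started from the state of Definition 3.2, Algorithm 1 and the Poisson process can be coupled so that they agree forever with probability $1-o(1)$.*

The remaining lemmas of this section concern the Poisson process, with $\mathcal F_t$ generated by the counters of the first $t$ rounds. A node is *touched* at time $t$ if it is an endpoint of an active edge of $w^t$. It is *hit* in a round if a task enters or leaves it. A node $x$ that has never been touched has load $h+b(x)$.

### 3.2 The Activity Reaches the End of the Fuse

Let $\tau_x$ be the first time at which $x$ is touched, and let $Y_p$ be the set of nodes of $V_p$ that are ever touched. We show that neighboring fibers have comparable $|Y_p|$ and that $|Y_p|$ avoids a wide interval. Together, these facts prevent $|Y_p|$ from decaying along the fuse.

A *local trial* at $x$ consists of a stopping time $\theta_x$ and an outcome $Z_x\in[0,1]$, with $Z_x=0$ if $\theta_x=\infty$. On the event $\theta_x=t$, the outcome must be determined by $\mathcal F_t$ and by the counters of the next $H$ rounds on the edges inside the ball of radius $2H$ around $x$.

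**Lemma 3.5.** *For any family of local trials, at most one per node, with probability at least $1-n^{-3}$,*
$$\sum_x\mathbf E[Z_x\mid\mathcal F_{\theta_x}]\le2\sum_xZ_x+M.$$

**Lemma 3.6.** *With probability $1-o(1)$, all adjacent $p,p'\in\{0,1\}^{d-k}$ satisfy $|Y_p|\le d^4(2|Y_{p'}|+M)$.*

Next we describe how an avalanche grows. Suppose that, in the first round in which $v$ is hit, all moves at $v$ use the same edge $\{u,v\}$. Then we call $u$ the *parent* of $v$. For $x\in Y_p$, let $\operatorname{desc}(x)$ count the nodes $v\in V_p$ such that $x$ is the $L$-th ancestor of $v$, and $v$ and its first $L-1$ ancestors have all been hit by time $\tau_x+H$. Since parents are unique,
$$\operatorname{desc}(x)\le d^L\qquad\text{and}\qquad\sum_{x\in Y_p}\operatorname{desc}(x)\le|Y_p|.\tag{4}$$

**Definition 3.7.** Let $p\in\Gamma$ and $x_0\in Y_p$. Put $\sigma=1$ if $b(x_0)\ge2L$, and $\sigma=-1$ otherwise.

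- A *forward neighbor* of $x\in V_p$ is a neighbor $v\in V_p$ with $b(v)=b(x)-\sigma$.
- A *route* is a sequence $x_0,x_1,\dots,x_L$ in which each node is a forward neighbor of its predecessor.
- A route is *safe* if, given $\mathcal F_{\tau_{x_0}}$, the following event has probability at least $9/10$: up to time $\tau_{x_0}+H$, none of $x_1,\dots,x_9$ is touched, and no neighbor of any of $x_{10},\dots,x_L$ is touched.

The steps of a route use different blocks. The number $k_i$ of forward neighbors of $x_i$ depends only on $x_0$ and $i$, and it satisfies $k_i\ge k/4$.

**Lemma 3.8.** *If a fraction $\varphi$ of the routes from $x_0$ is safe, then $\mathbf E[\operatorname{desc}(x_0)\mid\mathcal F_{\tau_{x_0}}]\ge\varphi d$.*

When $Y_p$ has intermediate size, most routes are safe, and Lemma 3.8 conflicts with (4).

**Lemma 3.9.** *With probability $1-o(1)$, no $p\in\Gamma$ satisfies $d^LM\le|Y_p|\le d^{L+5}M$.*

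### 3.3 The Activity Stays Close to the Fuse

Let $\tau^*$ be the first round in which a node at distance at least $2R$ from the fuse is hit. At all times $t<\tau^*$, every active edge lies inside $U$. Put $e_x=w_x-h$. We call $x$ *low* if $|e_x|\le1$ and *high* otherwise.

Fix a node $z$ at distance exactly $2R$ from the fuse, and let $K$ be the ball of radius $R$ around $z$. For $x\in U$ define
$$g_x=\eta\cdot\max\{0,\ \operatorname{dist}(x,z)-R,\ |\iota(x)-\iota(z)|-1\}.$$
By (3), $g$ vanishes on $K\cap U$ and changes by at most $\eta$ along each edge of $U$. With $F(y)=\eta^{-1}\ln(1+e^{\eta y})$, define
$$\Phi=\sum_{x\in U}\big[F(e_x-g_x)+F(-e_x-g_x)-2F(-g_x)\big],\qquad W=\sum_{x\in K\cap U,\ x\text{ low}}\min\{1,\mu_x\}.$$
Since $F$ is convex, $\Phi\ge0$. The next lemma shows that $\Phi$ pays for the activity $W$ near $z$.

**Lemma 3.10.** *We have $\Phi^0\le1$. There is a constant $c>0$ such that, at all times $t<\tau^*$,*
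$$\mathbf E\big[e^{\eta(\Phi^{t+1}-\Phi^t)/4}\mid\mathcal F_t\big]\le e^{-cW^t}.$$

This leaves only $O(d)$ activity in $K$, which is too little to cross the ball.

**Lemma 3.11.** $\mathbf{Pr}[\tau^*<\infty]\le3/n$.

*Proof of Theorem 1.1.* By Lemma 3.4 we may consider the Poisson process. With probability $1-o(1)$, the conclusions of Lemmas 3.6 and 3.9 hold and $\tau^*=\infty$.

The whole first fiber is touched at time $0$, so it has $|Y_p|=2^k>d^{L+5}M$. Suppose that $|Y_p|>d^{L+5}M$, and let $p'$ follow $p$ on $\Gamma$. Lemma 3.6 gives $|Y_{p'}|\ge d^LM$, and Lemma 3.9 then gives $|Y_{p'}|>d^{L+5}M$. Hence some node of the last fiber is eventually touched. This node has $\iota\ge N-1$.

All nodes touched at time $0$ have $\iota=1$. A node that is touched at time $t+1$ but not at time $t$ has a neighbor whose load has just changed, so that neighbor was touched at time $t$. All touched nodes lie in $U$. By (3), every node touched at time $t$ therefore has $\iota\le t+1$. It follows that $T\ge N-2\ge n^{1-\varepsilon}$. ∎

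## 4 Identical Machines with Logarithmic Damping

On the hypercube, a state with small $\mathcal E$ is close to a Nash equilibrium.

**Lemma 4.1.** *For every state $w$ on identical machines there is a Nash equilibrium $y$ with the same number of tasks and $\|w-y\|^2\le2d\,\mathcal E(w)$.*

With strong damping, the process is attracted to a slightly flattened copy of that equilibrium.

*Proof of Theorem 1.2.* Let $\lambda=1/(2d)$. For a Nash equilibrium $y$ with $m$ tasks put
$$Q(w,y)=\|w-(1-\lambda)y\|^2-\|\lambda y\|^2=\|w-y\|^2+2\lambda\langle y,w-y\rangle.$$
The entries of $y$ lie in an interval of length $d$, and $w-y$ is an integer vector with sum zero. Hence $|\langle y,w-y\rangle|\le\frac d2\|w-y\|^2$, and
$$\tfrac12\|w-y\|^2\le Q(w,y)\le\tfrac32\|w-y\|^2.$$
Let $\Upsilon(w)=\min_yQ(w,y)\ge0$. Then $\Upsilon\ge1$ unless $w$ is a Nash equilibrium, and $\Upsilon\le3d\,\mathcal E$ by Lemma 4.1.

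Apply (1) with $g=(1-\lambda)y$, where $y$ is the current minimizer. For $\delta=\delta_{uv}\ge2$, the bracket is at least
$$2(\delta-2)+2\lambda-\delta/\alpha\ \ge\ \lambda\delta-\delta/\alpha\ \ge\ \delta/(4d).$$
Minimizing again after the round only lowers $Q$. So the expected drop of $\Upsilon$ is at least $\mathcal E/(8\alpha d^2)\ge\Upsilon/(24\alpha d^3)$.

For the initial phase we argue as in [1]. Let $\Psi_0=\sum_x(w_x-m/n)^2\le m^2$. The nonzero Laplacian eigenvalues of the hypercube lie in $[2,2d]$, so
$$2\Psi_0-nd/2\le\mathcal E\le2d\Psi_0.$$
By (2), the expected drop of $\Psi_0$ is at least $\frac3{4\alpha d}(\Psi_0-nd/4)$. At time $t_0=\lceil3\alpha d\ln m\rceil$ we thus have $\mathbf E[\Psi_0]\le nd$ and $\mathbf E[\Upsilon]\le6nd^3$. Markov's inequality gives
$$\mathbf{Pr}[T>t_0+t]\le\min\{1,\ 6nd^3e^{-t/(24\alpha d^3)}\}.$$
Summing over $t$ proves the theorem. ∎

## 5 Machines with Speeds

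An equilibrium tolerates only small load differences between fast neighbors. A single path of fast machines can therefore force a large transfer of tasks, which the slow machines around it do not help to carry.

*Proof of Theorem 1.3.* Let $r=4d/(3s+4)+3$, and write $|x|$ for the Hamming weight. Put
$$V^+=\{x:|x|-d/2\ge r+1\},\qquad V^-=\{x:|x|-d/2\le-r-1\}.$$
Give speed $s$ to these two sets and to one shortest path from $0^d$ to $1^d$. All other nodes have speed $1$. Define
$$g_x=n^2+\tfrac34\max\{-r,\min\{r,|x|-d/2\}\},\qquad w^0_x=\lfloor s_xg_x\rfloor.$$
The state $w^0$ minimizes every summand of $\Psi^g$ over the integers.

Consider the bracket in (1) for an active edge $(u,v)$.

- If $\delta_{uv}\ge2$, it is at least $2\delta_{uv}-\frac72-\delta_{uv}/8\ge0$.
- If $\delta_{uv}<2$ and $g_u=g_v$, it is at least $2/s-2/\alpha\ge0$, because all loads are multiples of $1/s$.
- Otherwise the edge has a fast endpoint, and it has no endpoint in $V^+\cup V^-$. So it is one of at most $d(d+1)$ edges incident to the fast path. Its bracket is at least $-2$, and $f_{uv}\le s/(\alpha d)$.

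Hence $\mathbf E[\Psi^g(w^t)-\Psi^g(w^0)]\le2s(d+1)t/\alpha$.

Any $x\in V^+$ and $y\in V^-$ are joined by a walk of at most $2d-2r$ edges through fast nodes. In a Nash equilibrium this gives $\ell_x-\ell_y\le(2d-2r)/s$, and so
$$(g_x-\ell_x)+(\ell_y-g_y)\ge\frac{3r}2-\frac{2d-2r}s\ge4.$$
Thus $|\ell_x-g_x|\ge2$ holds on all of $V^+$ or on all of $V^-$. Every Nash equilibrium therefore has $\Psi^g-\Psi^g(w^0)\ge|V^+|$. By Markov's inequality,
$$\mathbf{Pr}[T\le t]\le\frac{2s(d+1)t}{\alpha|V^+|}.$$
The binary entropy of $\frac12-a$ is at least $1-4a^2$, so $|V^+|\ge n^{1-64/(3s+4)^2-o(1)}$. Taking $t=\lfloor\alpha|V^+|/d^2\rfloor$ completes the proof. ∎

## A Proofs from Sections 2 and 3

*Proof of Lemma 2.1.* Let $\Delta_x$ be the change of $w_x$. The expected increase of $\Psi^g$ is
$$\sum_x2\Big(\ell_x+\frac1{2s_x}-g_x\Big)\mathbf E[\Delta_x]+\sum_x\frac{\mathbf{Var}[\Delta_x]}{s_x}+\sum_x\frac{\mathbf E[\Delta_x]^2}{s_x}.$$
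The first sum equals $-\sum f_{uv}\,(2\delta_{uv}+1/s_u-1/s_v-2(g_u-g_v))$. The tasks are independent, so $\mathbf{Var}[\Delta_x]\le\mu_x$, and the second sum is at most $\sum f_{uv}(1/s_u+1/s_v)$. By Cauchy–Schwarz, the third sum is at most
$$d\sum f_{uv}^2(1/s_u+1/s_v)=\sum f_{uv}\delta_{uv}/\alpha.$$
Adding these gives (1). The same proof applies to the Poisson process. ∎

### A.1 Proofs from Section 3.1

*Proof of Lemma 3.1.* Pick independent uniform points $q_0,\dots,q_N$. For $0\le j\le d-k$, the $j$-th point of segment $i$ takes its first $j$ coordinates from $q_i$ and the others from $q_{i-1}$. Deleting immediate repetitions gives a walk.

Each of these points is uniform, and non-consecutive segments are independent. So two such segments come within distance $5R$ with probability at most
$$P=(d+1)^2\,2^{-(d-k)}\sum_{j\le5R}\binom{d-k}j.$$
For small $\rho$ we have $P\le n^{-1+\varepsilon/2}$. Each of these bad events involves four of the points $q_i$, and it shares a point with fewer than $8N$ other bad events. Theorem C.1 applies with $N=\lfloor1/(8eP)\rfloor$. ∎

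*Proof of Lemma 3.4.* By (2), in the Poisson process $\sum_x(w_x-h)^2$ is a supermartingale with initial value $O(nL^2)$. With probability $1-o(1)$, all loads therefore stay above $h/2$ forever. Since $\sum_x\mu_x^2\le\mathcal E/(2\alpha^2d)$, inequality (2) also gives $\mathbf E\sum_t\sum_x(\mu_x^t)^2=O(nL^2)$.

In a given state, the number of tasks leaving $x$ is binomial in one process and Poisson in the other. The two means are equal and at most $\mu_x$. Given this number, the destinations have the same law in both processes. By Theorem C.2, we can couple the two so that they disagree at $x$ with probability at most $\mu_x^2/w_x$. The total failure probability is $o(1)+O(nL^2/h)=o(1)$. ∎

### A.2 Proofs from Section 3.2

The load of $x$ at time $t+j$ is determined by $w^t$ and the counters within distance $j$ of $x$. This makes all trials below local.

*Proof of Lemma 3.5.* Color the nodes with at most $(d+1)^{4H}$ colors so that nodes of equal color have distance more than $4H$. Group the trials by color and by $\theta_x\bmod H$.

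Within a group, the trials that start at time $t$ are independent given $\mathcal F_t$, and they are finished when the next ones start. Write $\bar Z_x=\mathbf E[Z_x\mid\mathcal F_{\theta_x}]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbf E[e^{\bar Z_x/2-Z_x}\mid\mathcal F_{\theta_x}]\le1$. The product of the variables $e^{\bar Z_x/2-Z_x}$ over the finished trials of a group is thus a supermartingale, observed every $H$ rounds.

So a group satisfies $\sum\bar Z_x\le2\sum Z_x+2d^2$ except with probability $e^{-d^2}$. There are at most $H(d+1)^{4H}$ groups. Summing over them proves the lemma. ∎

*Proof of Lemma 3.6.* For $x=(p,y)$ let $x'=(p',y)$. Start a trial at time $\tau_x$, with $Z_x=1$ if $x'$ is touched by time $\tau_x+1$ and $Z_x=0$ otherwise.

If $x'$ has not been touched by time $\tau_x$, its load does not change in the next round. Pick an active edge at $x$, and fix all counters of that round except the level-1 counter of this edge. At most three values of this counter result in $|w_x-w_{x'}|\le1$. Each of the four values $0,1,2,3$ has probability $\Omega(d^{-3})$. Hence $\mathbf E[Z_x\mid\mathcal F_{\tau_x}]\ge d^{-4}$ for every $x\in Y_p$.

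Since $\sum_xZ_x\le|Y_{p'}|$, Lemma 3.5 and a union bound over $p,p'$ finish the proof. ∎

*Proof of Lemma 3.8.* Condition on $\mathcal F_{\tau_{x_0}}$ and shift time so that $\tau_{x_0}=0$. Fix an active edge at $x_0$, the *trigger*. Let $\sigma_0=1$ if it points to $x_0$, and $\sigma_0=-1$ otherwise. Sending a *unit of sign $1$* from $u$ to $v$ means moving a task from $u$ to $v$. Sending a unit of sign $-1$ means moving a task from $v$ to $u$.

**Step 1: plans.** A *schedule* is a sequence $t_2,\dots,t_L$ with $t_2=4$, with $t_{i+1}=t_i+1$ for $2\le i\le9$, and with $t_{i+1}-t_i\in\{1,\dots,S\}$ for $10\le i<L$. A route and a schedule define the following *plan*.

- In round 1, three additional tasks cross the trigger.
- In round 2, three units of sign $\sigma_0$ go from $x_0$ to $x_1$. In round 3, they go on to $x_2$.
- In round 4, $3-\sigma\sigma_0$ of these units return to $x_1$. This leaves $x_2$ with surplus $\sigma$.
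- For $2\le i<L$, one unit of sign $\sigma$ goes from $x_i$ to $x_{i+1}$ in round $t_{i+1}$.

The plan *succeeds* if $x_1,\dots,x_L$ are first hit in rounds $2,3,t_3,\dots,t_L$, respectively, and each $x_i$ has parent $x_{i-1}$. A successful plan is determined by its last node. So $\operatorname{desc}(x_0)$ is at least the number of successful plans.

For a given plan we *prescribe* the following counters.

(a) In round 1, the level-1 counter of the trigger equals $3$.

(b) In rounds 2, 3 and 4, all counters of level at most $4$ on edges incident to $x_1$ or $x_2$ are zero. The exception is the level-1 counter of the planned move, which has the planned value.

(c) Let $2\le i<L$, and consider the counters of levels 1 and 2 that would send sign $\sigma$ from $x_i$ to a forward neighbor. In rounds $t_i+1,\dots,t_{i+1}-1$ they are all zero. In round $t_{i+1}$, the two that lead to $x_{i+1}$ sum to one.

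Put $q=1/(\alpha d)$. Conditions (a) and (b) have probability $\Omega(d^{-13})$. Condition (c) for $2\le i\le9$ has probability $\Omega(d^{-8})$, and there are $\Omega(d^{10})$ choices of $x_1,\dots,x_{10}$. For $i\ge10$ we have $k_iq\ge\beta$. Summing the probability of (c) over $x_{i+1}$ and $t_{i+1}$ then gives
$$k_iq\,e^{-q}\sum_{j=0}^{S-1}e^{-jk_iq}\ \ge\ e^{-q}\Big(1+\frac{k_iq}2\Big)\big(1-e^{-Sk_iq}\big)\ \ge\ 1+\frac\beta4.$$
So the probabilities of the prescriptions of all plans sum to
$$\Omega\big(d^{-11}(1+\beta/4)^{L-10}\big)=\Omega(d^2)\ge2d.$$
Every route contributes equally to this sum. It remains to show that a plan with a safe route succeeds with probability at least $1/2$, given its prescription.

**Step 2: comparison with the unconditioned process.** Fix such a plan. Let $w$ be the unconditioned process. Obtain $w'$ by resampling the prescribed counters subject to the prescription and keeping all other counters. Then $w'$ has the conditional law. Put $D=w'-w$.

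Call $w$ *good* if the event in Definition 3.7 occurs and the level-1 counter of the trigger is zero in round 1. This has probability at least $9/10-o(1)$.

Let $\bar t_1=3$, let $\bar t_i=t_{i+1}-1$ for $2\le i<L$, and let $\bar t_L=t_L$. A *stray move* is a move of $w'$ at some $x_i$ with $i\ge1$, in a round $t\le\bar t_i$, that is caused by an unprescribed counter.

As long as $w$ has not violated goodness and no stray move has occurred, $w'$ follows the plan. Indeed, in $w$ no task moves at $x_1,\dots,x_L$, and all load differences at these nodes are at most $1$. In each of rounds 2, 3 and 4, the sender has $D=3\sigma_0$ and the receiver has $D=0$, so the required edge is active. In round $t_{i+1}$, the surplus $\sigma$ and the slope of $b$ together give a load difference of $2$ in the required direction.

We bound the probability of the first stray move. Consider a round $t\le\bar t_i$ before which nothing has gone wrong, and a neighbor $v$ of $x_i$. Then $|D_{x_i}|\le3$. If $D_v=0$, no stray move at $x_i$ can use the edge $\{x_i,v\}$:

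- If $D_{x_i}=0$, the edge is inactive, as it is in $w$. This is always the case for $3\le i\le9$ and for $i=L$.
- If $D_{x_i}\ne0$ and $i\le2$, the load difference is at most $4$, and (b) applies.
- If $D_{x_i}\ne0$ and $10\le i<L$, then $x_i$ has load $h+b(x_i)+\sigma$ and $v$ has load $h+b(v)$. The edge is active only if $v$ is a forward neighbor. The difference is then $2$, and (c) applies.

If $D_v\ne0$, the load difference is at most $4+|D_v|\le5|D_v|$. A stray move on this edge then has probability at most $|D_v|/d$. Therefore
$$\mathbf{Pr}[w\text{ is good and the plan fails in }w']\le\frac1d\sum_{i=1}^L\ \sum_{t<\bar t_i}\ \sum_{v\sim x_i}\mathbf E|D^t_v|.\tag{5}$$

**Step 3: the two processes differ little.** Fix $i$. Let $\phi(v)=d^{-\operatorname{dist}(v,x_i)/2}$ and $\Theta^t=\sum_v\phi(v)\,\mathbf E|D^t_v|$. For $t\le H$, the vector $D^t$ is supported within distance $3H$ of $x_i$. Every node $v$ in this range satisfies
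$$\sum_{u\sim v}\phi(u)\le(3H+1)\sqrt d\,\phi(v)\le d\,\phi(v).$$

Changing a load difference by one changes the set of counters in use on that edge by at most two elements. So the unprescribed counters of an edge $\{u,v\}$ make its flows in $w$ and $w'$ differ by at most $(|D_u|+|D_v|)/(4d)$ in expected absolute value. It follows that
$$\Theta^t\le2\Theta^{t-1}+a_t,$$
where $a_t$ is the contribution of the prescribed counters of round $t$.

These counters have total expectation $O(1)$ in both processes. Their edges lie within distance $3$ of $x_j$, where $j\ge2$ is the least index with $t\le t_{j+1}$. For $t\le\bar t_i$ we have $\operatorname{dist}(x_i,x_j)=|i-j|\ge(\bar t_i-t)/S-5$. Hence $a_t=O(\min\{1,d^{4-(\bar t_i-t)/(2S)}\})$. Since $\Theta^0=0$, for all $t\le\bar t_i$ we obtain
$$\Theta^t\le\sum_{l\ge0}2^l\,O\big(\min\{1,d^{4-l/(2S)}\}\big)=O(1).$$
So the innermost sum in (5) is $O(\sqrt d)$, and the right side of (5) is $O(LH/\sqrt d)=o(1)$. The plan succeeds with conditional probability at least $1/2$. ∎

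**Lemma A.1.** *For $X,X'\subseteq\{0,1\}^k$, the number of walks of length $i$ from $X$ to $X'$ is at most*
$$k^{2i/3}\sqrt{|X||X'|}+2k^i|X||X'|\,e^{-k^{1/3}/2}.$$

*Proof.* Let $\zeta$ be uniform in $\{-1,1\}^k$, and put $\hat X=\sum_{x\in X}\prod_j\zeta_j^{x_j}$. The number of walks equals $\mathbf E[\hat X\hat X'(\sum_j\zeta_j)^i]$. On the event $|\sum_j\zeta_j|\le k^{2/3}$, use Cauchy–Schwarz and $\mathbf E[\hat X^2]=|X|$. The complementary event has probability at most $2e^{-k^{1/3}/2}$ by Hoeffding's inequality, and there we use $|\hat X|\le|X|$. ∎

*Proof of Lemma 3.9.* Fix $p\in\Gamma$. Let $A$ be the set of nodes $x\in V_p$ such that, at some time $t$,
$$\mathbf{Pr}[x\text{ is touched by time }t+H\mid\mathcal F_t]\ge\frac1{10L}.$$
Define $B\subseteq V_p$ in the same way, using the event that some neighbor of $x$ is touched by time $t+H$. By a union bound, a route is safe if $x_1,\dots,x_9\notin A$ and $x_{10},\dots,x_L\notin B$.

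We apply Lemma 3.5 to three families of trials. For $A$ and for $B$, the trial at $x$ starts at the first such time $t$, and its outcome is the indicator of the event in question. In the third family, the trial starts at $\tau_x$ and has outcome $\operatorname{desc}(x)/d^L$. With probability $1-o(1)$, the three resulting inequalities hold for all $p\in\Gamma$, and so does the conclusion of Lemma 3.6.

Suppose that $d^LM\le|Y_p|\le d^{L+5}M$. By Lemma 3.6, at most $3d^5|Y_p|$ nodes of $V_p$ ever have a touched neighbor. The three inequalities and (4) give
$$|A|\le30L|Y_p|,\qquad|B|\le d^6|Y_p|,\qquad\sum_{x\in Y_p}\mathbf E[\operatorname{desc}(x)\mid\mathcal F_{\tau_x}]\le3|Y_p|.\tag{6}$$

Now keep the outcome of the process fixed. Choose $x_0\in Y_p$ uniformly, and then choose a uniform route from $x_0$. Every step has at least $k/4$ options. By Lemma A.1, for $X'\in\{A,B\}$ the probability of $x_i\in X'$ is at most
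$$(4k^{-1/3})^i\sqrt{|X'|/|Y_p|}+2\cdot4^i\,|X'|\,e^{-k^{1/3}/2}.$$
The second terms sum to $o(1)$, because $4^L|X'|=e^{O(\ln^2d)}$. For $X'=A$, the first terms sum over $i\ge1$ to $O(k^{-1/3}\sqrt L)=o(1)$. For $X'=B$, they sum over $i\ge10$ to $O(k^{-10/3}d^3)=o(1)$.

So the average fraction of safe routes is at least $1/2$. By Lemma 3.8, the last sum in (6) is at least $d|Y_p|/2$. This is a contradiction. ∎

### A.3 Proofs from Section 3.3

We have $0<F'<1$, $F''>0$, $|F'''|\le\eta F''$ and $F(y)\le e^{\eta y}/\eta$. We first treat a single edge.

**Lemma A.2.** *Let $G$ be smooth and convex with $G(0)=G'(0)=0$, $|G'|\le1$ and $|G'''|\le\eta G''$. Let $\delta\ge2$ and $r\ge(\delta-\eta)/2$, and let $J$ be Poisson with mean $0<\nu\le\delta/7$. Then*
$$\ln\mathbf E\big[e^{\eta(G(J-r)-G(-r))}\big]\le-\frac\eta{10}\,(1-e^{-\nu})\,G''(-r).$$

*Proof.* Let $r_1=\min\{r,1\}\ge0.995$ and $\psi=G(-r)-G(r_1-r)\le1$. Note that $e^{-\eta}r_1^2/2\ge0.48$. Taylor expansion at $r_1-r$ gives $\psi\ge0.48\,G''(-r)$. Convexity gives $\psi\ge G(-r_1)\ge0.48\,G''(0)$.

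For $J\ge1$ and $y=(J-r)_+$ we have $G(J-r)-G(-r)\le G(y)-\psi$. Hence
$$e^{\eta(G(J-r)-G(-r))}\le e^{-\eta\psi}+\big(e^{\eta G(y)}-1\big).$$
Using $G(y)\le y$ and $y^2e^{0.02y}\le\frac14e^{1.5y}$, we get
$$e^{\eta G(y)}-1\le\frac\eta2G''(0)\,y^2e^{2\eta y}\le\frac\eta8G''(0)\,e^{1.5(J-r)}.$$
Given $J\ge1$, the variable $J-1$ is stochastically dominated by a Poisson variable with mean $\nu$. Since $e^{1.5}-1<3.5$,
$$\mathbf E[e^{1.5(J-r)}\mid J\ge1]\le e^{1.5(1-r)+3.5\nu}\le e^{1.5075-\delta/4}<2.8.$$
So, given $J\ge1$, the expectation in the lemma is at most
$$1-0.99\,\eta\psi+0.35\,\eta G''(0)\le1-\frac{\eta\psi}4\le1-\frac\eta{10}G''(-r).$$
Given $J=0$, it equals $1$. ∎

*Proof of Lemma 3.10.* Initially, only nodes within distance $4L$ of the fuse contribute to $\Phi$. Such a node $x$ contributes at most $e^{O(L)}e^{-\eta g_x}$, and
$$g_x\ge\eta\max\{R-4L,\ |\iota(x)-\iota(z)|-1\}.$$
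At most $2^ke^{o(d)}$ of these nodes share a value of $\iota$. Since $k\le\eta^2\rho d$, we get $\Phi^0\le2^ke^{-\eta^2\rho d+o(d)}\le1$.

For the second claim, put $a_x=e_x-g_x$ and first consider the sum $\sum_xF(a_x)$. An active edge $(u,v)$ has $a_u-a_v\ge\delta_{uv}-\eta$. Let $J_{uv}$ be the number of tasks that cross it, and let $\gamma_{uv}=F'((a_u+a_v)/2)$. Define
$$X_v=F\Big(a_v+\sum_uJ_{uv}\Big)-F(a_v)-\sum_u\gamma_{uv}J_{uv},$$
$$X'_u=F\Big(a_u-\sum_vJ_{uv}\Big)-F(a_u)+\sum_v\gamma_{uv}J_{uv}.$$
By convexity, $\sum_xF(a_x)$ increases by at most $\sum_vX_v+\sum_uX'_u$. The $X_v$ are mutually independent, and so are the $X'_u$.

Fix $v$, and regard $\Lambda=\ln\mathbf E[e^{\eta X_v}]$ as a function of the vector of means $(f_{uv})_u$ of the active edges into $v$. Then
$$\Lambda=-\sum_uf_{uv}+\ln P\Big(\sum_uf_{uv}e^{-\eta\gamma_{uv}}\Big),\qquad P(y)=\sum_{j\ge0}c_j\frac{y^j}{j!},$$
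where $c_j=e^{\eta(F(a_v+j)-F(a_v))}$. We have $c_{j+1}^2\le c_jc_{j+2}$, so Cauchy–Schwarz gives $(P')^2\le PP''$ on $[0,\infty)$. Hence $\Lambda$ is convex, and it vanishes at the origin.

Let $\mu^{\rm in}_v=\sum_uf_{uv}$. For each active edge into $v$ put
$$\omega_u=\frac7{8d}+\frac{f_{uv}}{8\max\{1,\mu_v^{\rm in}\}},\qquad\nu_u=\frac{f_{uv}}{\omega_u}.$$
Then $\frac18\min\{1,\mu_v^{\rm in}\}\le\sum_u\omega_u\le1$ and $1/\alpha\le\nu_u\le\delta_{uv}/7$. By convexity, $\Lambda\le\sum_u\omega_u\Lambda_u$. Here $\Lambda_u$ is the value of $\Lambda$ when edge $(u,v)$ has mean $\nu_u$ and all other edges have mean zero.

Apply Lemma A.2 with $r=(a_u-a_v)/2$ and $G(y)=F(a_v+r+y)-F(a_v+r)-\gamma_{uv}y$. It gives
$$\Lambda_u\le-\frac\eta{10}(1-e^{-1/\alpha})F''(a_v).$$
Thus $\Lambda\le0$ for every $v$. If $v\in K\cap U$ is low, then $|a_v|\le1$, and so $\Lambda\le-4c\min\{1,\mu_v^{\rm in}\}$ for a constant $c>0$.

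The same argument with $G(-y)$ in place of $G(y)$ gives the corresponding bounds for $X'_u$, with the outflow in place of the inflow. The sum $\sum_xF(-e_x-g_x)$ is treated identically after reversing all edges. So $\Phi^{t+1}-\Phi^t$ is bounded by four sums, each consisting of independent variables. Hölder's inequality with four equal exponents proves the claim. ∎

*Proof of Lemma 3.11.* If $\tau^*<\infty$, some node $z$ at distance exactly $2R$ from the fuse is hit in round $\tau^*$. We fix $z$ and bound the probability of this event by $3n^{-2}$. All processes below are stopped at $\tau^*$. Put $\Sigma^t=\sum_{j<t}W^j$.

**Step 1: the total activity is small.** By Lemma 3.10, $\exp(\eta\Phi^t/4+c\Sigma^t)$ is a supermartingale with initial value at most $2$. So, for a constant $C_1$, we have $\Sigma^t\le C_1d$ for all $t$, except with probability $n^{-2}$.

**Step 2: few nodes of $K$ are hit.** A node $x\in K$ that has not yet been hit has $e_x=0$. No active edge joins two such nodes. In the next round they are therefore hit independently, each with probability at most $\min\{1,\mu_x\}$. Let $I^t$ count the nodes of $K$ that have been hit by time $t$. Then $2^{I^t}e^{-\Sigma^t}$ is a supermartingale. Outside a further event of probability $n^{-2}$, we get $I^t\le C_2d$ for all $t$, where $C_2$ is a constant.

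**Step 3: a thin front rarely advances.** Let the *front* $r^t$ be the least distance from $z$ of a node that has been high at some time up to $t$. The first hit of a node of $K$ requires a high neighbor. So the front cannot skip a value inside $K$. Before $z$ is hit, it must *advance* from $r$ to $r-1$ for each $2\le r\le R-1$.

Let $C_3=12C_2/\rho$. Call a time $t<\tau^*$ *sparse* if $2\le r^t\le R-1$ and at most $C_3$ nodes at distances $r^t-1$, $r^t$ and $r^t+1$ from $z$ have been hit so far. Under the bound of Step 2, at most $3C_2d/C_3=\rho d/4$ of the required advances start from times that are not sparse. So at least $R/2$ of them start from sparse times.

We claim that, at a sparse time, the front advances with probability at most $C_4W^t/\sqrt d$ for a constant $C_4$. Let $r=r^t$, and let $a$ be the largest value of $|e_x|$ at distance $r$ from $z$. All nodes at distance $r-1$ are low, and all nodes at distance $r-2$ have $e_x=0$. So every active edge at a node $y$ at distance $r-1$ leads to an already hit node at distance $r$. Hence $\mu_y=O((a+1)/d)$, and $\mu_y>0$ for only $O(d)$ such nodes.

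Such a node $y$ can become high in only two ways. It can take part in at least two moves, which has probability at most $\mu_y^2$. Or it has been hit before and takes part in a move with a high neighbor.

- If $a\le1$, only the first way is possible. The probability of an advance is at most $\sum_y\mu_y^2=O(W^t/d)$.
- If $a\ge2$, the probability of an advance is $O(\min\{1,a^2/d\})=O(\min\{a,d\}/\sqrt d)$. A node at distance $r$ with $|e_x|=a$ has at least $d/2$ neighbors in $K\cap U$ that have not been hit. Each of them has $\mu\ge a/(2\alpha d)$, so $W^t=\Omega(\min\{a,d\})$.

This proves the claim. Let $A^t$ count the advances from sparse times up to time $t$. Then $d^{A^t/2}e^{-C_4\Sigma^t}$ is a supermartingale. The probability that $A^t$ reaches $R/2$ while $\Sigma^t\le C_1d$ is therefore at most
$$d^{-R/4}e^{C_1C_4d}\le n^{-2}.$$
A union bound over $z$ completes the proof. ∎

## B Proofs from Section 4

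*Proof of Lemma 4.1.* We follow the dimension-by-dimension method of [7]. For an integer $\delta$ let $\chi(\delta)=\operatorname{sgn}(\delta)\lfloor|\delta|/2\rfloor$. Let $\Pi_i$ be the operation that transfers $\chi(w_u-w_v)$ tasks from $u$ to $v$ on every edge $\{u,v\}$ of dimension $i$. Put
$$\mathcal E_j(w)=\sum_{\{u,v\}\text{ of dimension }j}(|w_u-w_v|-1)_+^2.$$
Then $\mathcal E_i(\Pi_iw)=0$ and $\|\Pi_iw-w\|^2\le2\mathcal E_i(w)$.

We claim that $\mathcal E_j(\Pi_iw)\le\mathcal E_j(w)$ for $j\ne i$. Consider a square with edges $\{u,v\}$, $\{u',v'\}$ of dimension $i$ and edges $\{u,u'\}$, $\{v,v'\}$ of dimension $j$. Let $A=w_u-w_{u'}$ and $B=w_v-w_{v'}$. The operation $\Pi_i$ replaces $(A,B)$ by $(A-t,B+t)$, where $t=\chi(w_u-w_v)-\chi(w_{u'}-w_{v'})$. Since $\chi$ is nondecreasing and 1-Lipschitz, $t$ lies between $0$ and $A-B$. The sum of a convex function over the two differences therefore cannot increase. This proves the claim.

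Consequently $y=\Pi_d\cdots\Pi_1w$ is a Nash equilibrium, and
$$\|w-y\|\le\sum_i\sqrt{2\mathcal E_i(w)}\le\sqrt{2d\,\mathcal E(w)}.\qquad∎$$

## C Auxiliary Results

**Theorem C.1 (Lovász Local Lemma; see [11]).** *Consider finitely many events, each of probability at most $P$ and each mutually independent of all but at most $D$ of the others. If $eP(D+1)\le1$, then with positive probability none of them occurs.*

**Theorem C.2 (Le Cam [12]).** *A binomial variable with $j$ trials and mean $\mu$ can be coupled with a Poisson variable with mean $\mu$ so that the two differ with probability at most $\mu^2/j$.*
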